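\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Edim}{\operatorname{Edim}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textup{\textsc{Rank-ERM}}}

\title{Online Learning by Retraining on a Sliding Window}
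\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to learn from a stream is to keep the last $w$ examples and retrain on them with a batch algorithm that ignores their order. With adversarial inputs, existing guarantees for this procedure need a finite eluder dimension, and the procedure is known to fail if the labels are adversarial too. We determine which binary classes it can learn. For every class of Littlestone dimension $d$, we construct a data-independent rank on predictors. Empirical risk minimization regularized by this rank makes at most $2^{O(d)}$ mistakes in any $w$ consecutive rounds of a realizable stream, for every $w$. We then prove that no retraining rule can avoid the exponential dependence on $d$. Thus finite Littlestone dimension characterizes learnability by retraining. In the worst case, mistake rate $\epsilon$ requires a window of length $2^{\Theta(d)}/\epsilon$, whereas $O(d/\epsilon)$ suffices for a learner that sees the order. The upper bound extends to noisy labels and drifting targets. We also show that the exponential cost occurs for large-margin halfspaces, and that partial classes can require an extra factor $\log w$.
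\end{abstract}

\section{Introduction}
Many prediction systems are maintained by retraining. They store recent examples, run a batch algorithm on them, and deploy the resulting model. A sliding window lets the model follow a changing environment \citep{HL94,GM11,CSZ19}. It also enforces a retention limit, since the model is a function of the stored examples alone. The batch algorithm is typically a form of empirical risk minimization (ERM), and so it treats the window as an unordered dataset.

For independent examples, uniform convergence explains why this works. Much less is known when the inputs arrive in an arbitrary order. In that case, analyses of sliding windows use the elliptical potential for linear models \citep{CSZ19} or the eluder dimension for general classes \citep{Feng23}. Finite eluder dimension is far more restrictive than online learnability, and it already fails for the indicators of single points. On the negative side, \citet{SV24} proved that no fixed symmetric function of the window has vanishing regret against adversarial losses, even with two experts. In their hard sequence, however, both experts perform poorly. Their result therefore leaves open the basic case in which the model is correctly specified:

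\begin{center}
\textit{Which classes can be learned from adversarial inputs by retraining on a sliding window,\\ and how long must the window be?}
\end{center}

Three difficulties arise. (a) Mistake bounds usually rest on a shrinking version space, whereas here hypotheses return as soon as the examples refuting them expire. (b) The learner cannot simulate a restart, because it cannot tell new examples from old ones. (c) A lower bound must conceal the next label indefinitely, although the target is fixed and is correct on every stored example. We answer the question with the following contributions.

\medskip
\noindent{\bf Majority rank:} We enlarge a class of Littlestone dimension $d$ by iterated majority votes and give each resulting predictor one of $O(d)$ ranks. Any family of more than $2^{O(d)}$ predictors of equal rank has a subfamily whose majority vote has higher rank.

\noindent{\bf Algorithm:} The rule \alg\ minimizes the empirical error with the rank as a regularizer. It is deterministic, and it does not need to know the window length or the number of mislabeled examples.

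\noindent{\bf Theory:} \alg\ makes $2^{O(d)}$ mistakes per window, however long the window is (Theorem~\ref{thm:upper}). For a class of only $2^d$ hypotheses, every retraining rule makes $2^{\Omega(d)}$ mistakes per window, or does no better than guessing if the window is shorter than $2^{d-1}$ (Theorem~\ref{thm:lower}). This gives both a characterization and the worst-case window length, up to the constant in the exponent. We also treat noise, drift, margins and partial classes.

\noindent{\bf Analysis:} For the upper bound, we show that a nearly unanimous vote of predictors trained at nearby times fits the window at their median time. For the lower bound, we construct streams in which reversing the order of the window flips the next label.

\subsection{Related Work}
\noindent{\bf Sliding windows:} \citet{HL94} and \citet{BL97} analyze training on recent data when the examples are independent and slowly drifting. Without independence, \citet[Lemma 5.5]{Feng23} bound the errors within one window through a form of the eluder dimension of \citet{RV13}. Proposition~\ref{prop:base}(i) is the binary noiseless version of that argument, and it is the guarantee we improve on. For noisy labels, we use their device of comparing a predictor's window loss with the smallest window loss, up to a slack that covers the drift.

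\noindent{\bf Bounded recall:} The closest work is \citet{SV24}. Besides the impossibility result above, they show that a learner that sees the order can run any online algorithm on a random suffix of the window. Their lower bound exploits the fact that a symmetric learner cannot tell a rising loss difference from a falling one. Ours creates a similar ambiguity among many hypotheses while keeping one of them perfect. It uses the class of coordinate functions. The large dual VC dimension of this class also forces large lists in replicable learning \citep{CCMY24}.

\noindent{\bf Structure of Littlestone classes:} Sets of functions that are nearly unanimous at every point go back to \citet{MS14}, and \citet{MM21} control their majority votes through regret bounds. Hierarchies of improper predictors, with an error tolerance that changes from level to level, are central to private learning \citep{GGKM21,Lyu25}. \citet{MY26} construct a rank with counting bounds for general Littlestone classes and obtain private learners with $O(d\log d)$ samples. Fixed priority orders also appear in work on list replicability \citep{Zhang26}. The idea of ranking improper predictors belongs to this literature. Section~\ref{sec:rank} gives a self-contained version with the pointwise majority property and the $2^{O(d)}$ count that our analysis needs.

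\section{Preliminaries}
\subsection{Retraining on a Sliding Window}
A \emph{stream} is a sequence of examples $(x_t,y_t)\in\Xc\times\{\pm1\}$, $t\ge1$. For a window length $w\ge1$, let
\[
W_t=\{s\ge1:\ t-w\le s<t\},
\]
and let $S_t$ be the multiset of the examples indexed by $W_t$. A \emph{retraining rule} is a possibly randomized map from finite multisets of examples to predictors $g:\Xc\to\{\pm1\}$. In round $t$ it is applied afresh to $S_t$, and its output $g_t$ predicts $g_t(x_t)$. The rule may depend on $w$. On continuous domains, we require its prediction probabilities to be measurable.

The \emph{mistake rate} of a rule on a stream is $\limsup_{T}\frac1T\sum_{t\le T}\Pb[g_t(x_t)\ne y_t]$. A stream is \emph{realizable} by a class $\Hc\subseteq\{\pm1\}^\Xc$ if some $h\in\Hc$ has $h(x_t)=y_t$ for all $t$. We study
\[
\rho_w(\Hc)=\inf_{\text{retraining rules}}\ \sup_{\text{realizable streams}}\ \text{mistake rate}.
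\]
Guessing shows that $\rho_w(\Hc)\le1/2$. We call a nonempty set $I$ of rounds \emph{short} if $\max I-\min I\le w$. A bound of $C$ mistakes on every short set gives a mistake rate of at most $C/(w+1)$.

\subsection{Hypothesis Classes}
Consider a complete binary tree whose internal nodes carry points of $\Xc$, with the two edges leaving each node labeled $-1$ and $+1$. Each branch is then a sequence of examples. A class \emph{shatters} the tree if every branch is consistent with one of its members. The \emph{Littlestone dimension} $\Ldim(\Hc)$ is the supremum of the depths of shattered trees, with $\Ldim(\emptyset)=-1$. It equals the optimal mistake bound of a deterministic online learner with unlimited memory \citep{Lit88}.

The \emph{eluder dimension} $\Edim(\Hc)$ is the supremum of the $n$ for which there are $h,h_1,\dots,h_n\in\Hc$ and points $x_1,\dots,x_n$ such that $h_i$ agrees with $h$ on $x_1,\dots,x_{i-1}$ but not on $x_i$ \citep[see][]{LKFS22}. It is at most $|\Hc|-1$, and it can be infinite when $\Ldim(\Hc)=1$. The following baselines come from standard arguments, which we give in Appendix~\ref{app:base}.

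\begin{proposition}[Baselines]\label{prop:base}
Consider streams realizable by $\Hc$.
\begin{enumerate}
\item[(i)] A rule that returns a member of $\Hc$ consistent with the window errs at most $\Edim(\Hc)$ times on every short set. For each integer $1\le n\le\Edim(\Hc)$, some such rule has worst-case mistake rate at least $(n-1)/(w+n-1)$.
\item[(ii)] A learner that sees the order of the window can achieve mistake rate $\Ldim(\Hc)/(w+1)$.
\item[(iii)] For each integer $1\le n\le\Ldim(\Hc)$, every learner that sees only the window and the current point, with or without the order, has worst-case mistake rate at least $\frac{n-1}{2(w+n-1)}$.
\end{enumerate}
\end{proposition}

By part (i), ERM with arbitrary tie-breaking needs a finite eluder dimension. To learn other classes, a rule has to choose carefully among the predictors that fit the window.

\section{Majority Rank}\label{sec:rank}
This section constructs the preference that our rule uses. Fix a class $\Hc$ with $1\le d=\Ldim(\Hc)<\infty$, and put
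\[
D=40d,\qquad M=\binom{5D}{D}\le(5e)^D\le2^{4D}.
\]

\begin{definition}[Bundle]
For $k\ge1$, a \emph{$k$-block} is a set of $2^k$ predictors that shatters a tree of depth $k$. A nonempty finite set $B$ of predictors is a \emph{$k$-bundle with center $f$} if it is a disjoint union of $k$-blocks and
\[
|\{g\in B:g(x)\ne f(x)\}|\le\frac{k}{4D}\,|B|\qquad\text{for every }x\in\Xc.
\]
\end{definition}

\begin{definition}[Majority rank]
Let $\Gc_0=\Hc$. For $1\le r<D$, let $\Gc_r$ consist of the centers of all $k$-bundles contained in $\Gc_{r-k}$, for $1\le k\le r$. Put $\Gc=\bigcup_{r<D}\Gc_r$. For $g\in\Gc$, let $\rk(g)$ be the largest $r$ with $g\in\Gc_r$.
\end{definition}

For example, let $\Xc$ be infinite and let $\Hc$ consist of the functions that are positive at exactly one point. Any $4D$ of them form a $1$-bundle centered at the constant $-1$. This constant has rank one, and the members of $\Hc$ have rank zero.

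A $k$-bundle gains $k$ ranks and is allowed a disagreement proportional to $k$. Hence the disagreement accumulated on the way to rank $r$ is at most $r/(4D)$, whichever bundles are used. This limits the dimension of each level.

\begin{proposition}\label{prop:depth}
If $\Gc_r$ is nonempty, then $r+\Ldim(\Gc_r)<D$.
\end{proposition}

The larger allowance for deep bundles also makes them easier to find, which is what keeps the next bound at $2^{O(d)}$.

\begin{proposition}[Majority property]\label{prop:maj}
Let $F\subseteq\Gc$ consist of more than $M$ predictors of rank $r$. Then there are a nonempty finite $B\subseteq F$ and an $f\in\Gc$ with $\rk(f)>r$ such that, at every point of $\Xc$, more than three quarters of $B$ agree with $f$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:rank}.

\section{Algorithm}
Write $L_t(g)=\sum_{s\in W_t}\one\{g(x_s)\ne y_s\}$ for the number of errors of $g$ on the window. Algorithm~\ref{alg:main} gives the rule.

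\begin{algorithm}[h]
\caption{\alg\ (ERM regularized by majority rank)}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} the class $\Gc$ and its rank function.
\FOR{$t=1,2,\dots$}
\STATE {\bf Retrain:} choose $g_t\in\arg\min_{g\in\Gc}\ 8^{-\rk(g)}\,(1+L_t(g))$, breaking ties by any function of $S_t$.
\STATE {\bf Predict} $g_t(x_t)$ and observe $y_t$.
\STATE {\bf Store} $(x_t,y_t)$ and delete the example of round $t-w$, if there is one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent{\bf The objective} depends on the data only through $S_t$. It takes finitely many values, so the minimum is attained. Its logarithm is $\ln(1+L_t(g))-\rk(g)\ln8$, a data term plus a fixed regularizer.

\noindent{\bf The factor $8$} is the increase in empirical error that the rule accepts in exchange for one rank. It matches the increase that can result when predictors trained on different windows are replaced by their majority vote. In the example of Section~\ref{sec:rank}, a window without positive examples is consistent with infinitely many members of $\Hc$, and a deterministic choice among them can be made to err in every round. \alg\ returns the constant $-1$ instead.

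\section{Theoretical Guarantees}
We state the main bounds, outline the proof of the upper bound, and then give extensions.

\subsection{Main Results}
The first theorem holds for every stream, realizable or not.

\begin{theorem}[Mistakes of \alg]\label{thm:upper}
Let $1\le d=\Ldim(\Hc)<\infty$. For every $w$, every stream and every short set $I$,
\[
\sum_{t\in I}\one\{g_t(x_t)\ne y_t\}\le2^{280d}\Bigl(1+\max_{t\in I}\min_{h\in\Hc}L_t(h)\Bigr).
\]
\end{theorem}

The comparator may change from one window to the next. For instance, suppose that the labels follow a member of $\Hc$ that changes $K$ times in $T$ rounds. At most $Kw$ windows contain a change, so there are at most $2^{280d}\lceil T/(w+1)\rceil+Kw$ mistakes. The proof also allows examples to be deleted in any order, provided that each is kept for at least $w$ rounds.

For the lower bound, let $\Uc_n$ be the class of the $n$ coordinate functions on $\{\pm1\}^n$. It describes prediction with $n$ experts, one of whom is always right. Its Littlestone dimension is $\lfloor\log_2n\rfloor$.

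\begin{theorem}[Lower bound]\label{thm:lower}
For all $n\ge2$ and $w\ge1$,
\[
\rho_w(\Uc_n)\ge\frac12\min\Bigl\{1,\frac{\lfloor n/2\rfloor}{w+1}\Bigr\}.
\]
The bound also holds for rules that know the round number.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $n=2^d$ and using Proposition~\ref{prop:base}(iii), we obtain the answer to our question.

\begin{corollary}\label{cor:main}
If $\Ldim(\Hc)=\infty$, then $\rho_w(\Hc)=1/2$ for all $w$. Otherwise $\rho_w(\Hc)=O(1/w)$, and this order is exact when $\Ldim(\Hc)\ge2$. For every $d\ge1$,
\[
\frac12\min\Bigl\{1,\frac{2^{d-1}}{w+1}\Bigr\}\le\sup_{\Hc:\,\Ldim(\Hc)=d}\rho_w(\Hc)\le\frac{2^{280d}}{w+1}.
\]
\end{corollary}

{\bf Comparison with the baselines:} Theorem~\ref{thm:upper} gives the same $1/w$ rate as the eluder bound, under the weakest possible assumption on the class. Ignoring the order therefore does not change which classes are learnable. It can, however, increase the required window exponentially. With $n$ experts, mistake rate $\epsilon<1/2$ needs a window of length $\Theta(n/\epsilon)$, by Theorem~\ref{thm:lower} and Proposition~\ref{prop:base}(i). With the order, $O(\log n/\epsilon)$ suffices. In particular, rerunning the halving algorithm or exponential weights on the window improves on the guarantee of an arbitrary consistent expert by at most a constant factor.

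\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
The complete proof is in Appendix~\ref{app:upper}. Let $m=\max_{t\in I}\min_{h\in\Hc}L_t(h)$.

{\bf Step I}: We say that a round has type $(r,b)$ if $\rk(g_t)=r$ and $2^b\le1+L_t(g_t)<2^{b+1}$. Comparing $g_t$ with the best member of $\Hc$ gives $2^b\le8^r(1+m)$.

{\bf Step II}: Fix several rounds of $I$ and let $t^*$ be their median. An example in $W_{t^*}$ that predates $I$ lies in the windows of all the earlier chosen rounds. Any other example in $W_{t^*}$ lies in the windows of all the later ones. So every example in $W_{t^*}$ belongs to at least half of the chosen windows.

{\bf Step III}: Suppose that the rounds of one type use more than $M$ different predictors. Proposition~\ref{prop:maj} gives a subfamily $B$ with a majority vote $f$ of higher rank. By Step II, each error of $f$ on the median window is a training error for at least a quarter of $B$. Then $f$ has a smaller objective than $g_{t^*}$, which is impossible.

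{\bf Step IV}: A mistake stays in the window until the end of $I$. Hence one predictor makes fewer than $2^{b+1}$ mistakes in rounds of type $(r,b)$. Summing over predictors and types gives the bound $M8^D(1+m)$.

\subsection{Noisy Labels and Drift}
Now let the environment choose $x_t$ and $\eta_t\in[0,1]$ as functions of the past, and then draw $y_t=+1$ with probability $\eta_t$. We take $\Xc$ countable here to avoid questions of measurability. Let $y_t^*$ be a most likely label, let $\tau_t=|2\eta_t-1|$, and put
\begin{equation}\label{eq:E}
\ell_s(g)=\tau_s\one\{g(x_s)\ne y_s^*\},\qquad E_t(g)=\sum_{s\in W_t}\ell_s(g).
\end{equation}
Thus $\ell_s(g)$ is the excess error probability of $g$ in round $s$. We assume a known $\Delta$ such that $\min_{h\in\Hc}E_t(h)\le\Delta$ for all $t$. If one member of $\Hc$ always gives a most likely label, we can take $\Delta=0$. The retraining step becomes
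\begin{equation}\label{eq:noisy}
g_t\in\arg\min_{g\in\Gc}\ 96^{-\rk(g)}\Bigl(L_t(g)-\min_{g'\in\Gc}L_t(g')+4\beta\Bigr).
\end{equation}

\begin{theorem}[Dynamic regret]\label{thm:noise}
Let $\iota=2D\ln(w+1)$ and $\beta=\Delta+2\sqrt{w\iota}$. Then rule \eqref{eq:noisy} satisfies
\[
\Eb\sum_{t=1}^T\bigl(\one\{g_t(x_t)\ne y_t\}-\one\{y_t^*\ne y_t\}\bigr)\le2^{440d}\,\beta\,\Bigl\lceil\frac{T}{w+1}\Bigr\rceil.
\]
If $\tau_t\ge\tau>0$ for all $t$, the same holds with $\beta=\Delta+\iota/\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. For $\Delta=0$, the long-run regret per round tends to zero as $w$ grows. So the impossibility result of \citet{SV24} does not extend to well-specified noise.

As an example with drift, let $\eta_t=p_t(x_t)$, where each $p_t:\Xc\to[0,1]$ has a Bayes classifier $h_t\in\Hc$ and $\|p_{t+1}-p_t\|_\infty\le\nu$ for some $\nu\in(0,1]$. Then $\ell_s(h_t)\le2\nu(t-s)$ for $s<t$, so we may take $\Delta=\nu w(w+1)$. The choice $w=\lceil\nu^{-2/3}\rceil$ gives long-run regret $2^{O(d)}\widetilde O(\nu^{1/3})$ per round. The exponent $1/3$ is the one known for independent drifting examples \citep{BL97}.

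\subsection{Margins and Partial Classes}
The cost of ignoring the order also appears in linear classification. Call a stream \emph{$\gamma$-separable} if its points lie in the unit ball of $\ell_2$ and some $u$ with $\|u\|\le1/\gamma$ has $y_t\ip{u}{x_t}\ge1$ for all $t$. The Perceptron, run on a random suffix of the window, has mistake rate at most $1/(\gamma^2(w+1))$.

\begin{theorem}[Large-margin halfspaces]\label{thm:margin}
Let $0<\gamma\le1/3$.
\begin{enumerate}
\item[(i)] Every retraining rule has mistake rate at least $\frac12\min\{1,\lfloor e^{1/\gamma-3}\rfloor/(w+1)\}$ on some $\gamma$-separable stream.
\item[(ii)] On a $\gamma$-separable stream, the hard-margin support vector machine retrained on the window errs at most $e^{1+8/\gamma^2}$ times on every short set.
\end{enumerate}
\end{theorem}

Margin classes are examples of \emph{partial} classes, whose members may be undefined at some points. A realizable stream must stay where its target is defined, and the Littlestone dimension is still the optimal mistake bound \citep{AHHM21}. For general partial classes the characterization remains true, but the rate changes.

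\begin{theorem}[Partial classes]\label{thm:partial}
Every partial class of finite Littlestone dimension $d\ge1$ satisfies $\rho_w\le2(2\ln(ew))^{d-1}/(w+1)$. There is a partial class of Littlestone dimension two with $\rho_w=\Theta(\log w/w)$.
\end{theorem}

Hence the $1/w$ rate of Theorem~\ref{thm:upper} cannot follow from a general reduction that uses only an online learner and its mistake bound. Both theorems are proved in Appendix~\ref{app:ext}.

\section{Conclusion and Future Work}
Retraining on an unordered sliding window learns exactly the classes of finite Littlestone dimension $d$. One regularized ERM makes $2^{O(d)}$ mistakes per window for every window length, and this dependence on $d$ is necessary. The rule is improper, we make no claim about its running time, and we have not optimized the constants in the exponents. Determining the best base of the exponential remains open. For halfspaces with margin $\gamma$, our bounds leave a gap between $e^{\Omega(1/\gamma)}$ and $e^{O(1/\gamma^2)}$ mistakes per window.

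\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}
Our lower bounds use random streams. If the expected fraction of mistakes tends to $\rho$, then the reverse Fatou lemma gives a fixed stream with mistake rate at least $\rho$. We use this fact without further mention.

(i) Let $t_1<\dots<t_n$ be the mistakes in a short set. The predictor $g_{t_i}$ agrees with the target on $x_{t_1},\dots,x_{t_{i-1}}$, which are in its window, and disagrees with it on $x_{t_i}$. So $n\le\Edim(\Hc)$.

Conversely, take $h,h_i,x_i$ from the definition of $\Edim$. Repeat the following period, labeled by $h$: first $w$ copies of $x_1$, then $x_2,\dots,x_n$. When $x_i$ arrives, for $i\ge2$, the largest index in the window is $i-1$. The points are distinct, so these windows differ for different $i$, and a consistent rule may return $h_i$ on them. It then errs $n-1$ times per period.

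(ii) This is the random restart of \citet{SV24}. Draw $j$ uniformly from $\{0,\dots,w\}$ and run an optimal online learner on the examples from round $t-j$ onward. The first $T$ rounds involve $T+w$ starting times. The run from each starting time makes at most $\Ldim(\Hc)$ mistakes, and each of its predictions is used with probability $1/(w+1)$.

(iii) Draw a uniform branch of a shattered tree of depth $n$. Repeat the period consisting of $w$ copies of its first example followed by its other $n-1$ examples. When the $i$th example arrives, for $i\ge2$, the window and the current point are determined by the first $i-1$ labels. The $i$th label is an independent fair sign, so the error probability is $1/2$. \qed

\section{Proofs for the Majority Rank}\label{app:rank}
An \emph{expert} maps each sequence of points $x_1,\dots,x_i$ to a predicted label for $x_i$. We use the following result.

\begin{lemma}[\citealp{BPS09}]\label{lem:experts}
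Let $F$ be a class with $\Ldim(F)\le k$, and let $n\ge1$. There is a set of at most $\sum_{i\le k}\binom ni$ experts such that, for every $f\in F$ and all $x_1,\dots,x_n$, one of the experts predicts $f(x_1),\dots,f(x_n)$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:depth}}
All distributions in this proof have finite support. A random sequence of examples is \emph{fair} if each $y_i$ is uniform conditionally on the earlier examples and $x_i$.

\begin{lemma}\label{lem:fair}
For every $f\in\Gc_r$, there are a fair sequence of length $r$ and a random $h\in\Hc$, jointly distributed, such that
\begin{enumerate}
\item[(a)] $\Pb[h(x)\ne f(x)]\le r/(4D)$ for every $x\in\Xc$;
\item[(b)] $\Pb[h(x_i)\ne y_i]\le r/(4D)$ for every $i\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$, take $h=f$. Otherwise $f$ is the center of a $k$-bundle $B\subseteq\Gc_{r-k}$. Fix a partition of $B$ into $k$-blocks and a shattered tree for each block. Draw a uniform block and a uniform branch $\sigma$ of its tree. Let $g$ be the member of the block consistent with $\sigma$. Branches and members of a block are in bijection, so $g$ is uniform on $B$.

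Given these choices, draw a sequence $\sigma'$ and a hypothesis $h$ from the law that the induction hypothesis provides for $g$. The concatenation $\sigma\sigma'$ has length $r$. It is fair, because $\sigma$ is fair conditionally on the block and $\sigma'$ is fair conditionally on $(\sigma,g)$.

For (a), we have
\[
\Pb[h(x)\ne f(x)]\le\Pb[h(x)\ne g(x)]+\Pb[g(x)\ne f(x)]\le\frac{r-k}{4D}+\frac{k}{4D}.
\]
For (b), condition on $(\sigma,g)$. An example of $\sigma$ is then a fixed pair $(x,g(x))$, and property (a) for $g$ applies to it. Property (b) for $g$ applies to the examples of $\sigma'$.
\end{proof}

Suppose that $\Gc_r$ shatters a tree of depth $k\ge0$ with $n:=r+k\ge D$. Draw a uniform branch, take a fixed $g\in\Gc_r$ consistent with it, and append the sequence that Lemma~\ref{lem:fair} gives for $g$. As in that proof, we obtain a fair sequence of length $n$ and a random $h\in\Hc$ that errs on each example with probability at most $r/(4D)\le1/4$.

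Lemma~\ref{lem:experts} gives $N\le(en/d)^d$ experts for $\Hc$. On a fair sequence, the number of errors of each expert is binomial with parameters $n$ and $1/2$. By the maximal inequality for sub-Gaussian variables, the expected minimum of these numbers is at least $n/2-\sqrt{(n/2)\ln N}$. One of the experts predicts exactly as $h$ does, so this quantity is at most $n/4$. It follows that $n\le8\ln N$, and hence
\[
n/d\le8\bigl(1+\ln(n/d)\bigr).
\]
This is false for $n/d\ge40$, since $8(1+\ln40)<38$ and $a-8\ln a$ is increasing for $a\ge8$. \qed

\subsection{Proof of Proposition~\ref{prop:maj}}
We may assume that $|F|=M+1$. Put $n_j=\binom{4D+j}{j}$, so that
\[
n_0=1,\qquad n_D=M,\qquad n_j-n_{j-1}=\frac{4D}{j}\,n_{j-1}.
\]
Let $k\ge0$ be the least integer for which some $F'\subseteq F$ has $\Ldim(F')\le k$ and $|F'|>n_k$. Such an integer exists, because $F\subseteq\Gc_r$ has dimension less than $D$. A class of dimension zero has one member, so $k\ge1$. By minimality,
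\begin{equation}\label{eq:min}
\text{every subset of $F$ of dimension at most $k-1$ has at most $n_{k-1}$ members.}
\end{equation}
In particular $\Ldim(F')=k$, and Proposition~\ref{prop:depth} gives $r+k<D$.

Remove $k$-blocks from $F'$ one at a time, for as long as the remainder has dimension $k$. Let $B$ be their union. By \eqref{eq:min}, at most $n_{k-1}$ members remain, so
\[
|B|>n_k-n_{k-1}=\frac{4D}{k}\,n_{k-1}.
\]
For each $x$, at least one of the two sets $\{g\in F':g(x)=y\}$, $y=\pm1$, has dimension at most $k-1$. Otherwise $F'$ would shatter a tree of depth $k+1$ rooted at $x$. Choose such a $y$ and put $f(x)=-y$. By \eqref{eq:min}, at most $n_{k-1}<k|B|/(4D)$ members of $B$ disagree with $f$ at $x$.

Thus $B$ is a $k$-bundle with center $f$, and $f\in\Gc_{r+k}$. The fraction of $B$ that disagrees with $f$ at any point is less than $1/4$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
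We prove a deterministic lemma that also covers noisy labels. In it, $y_s^*\in\{\pm1\}$ and $\tau_s\in[0,1]$ are arbitrary, and $\ell_s$ and $E_t$ are defined by \eqref{eq:E}.

\begin{lemma}\label{lem:count}
Let $I$ be short, and let $\beta,\kappa\ge1$ and $m\ge0$. Suppose that for every $t\in I$:
\begin{enumerate}
\item[(a)] some $h\in\Hc$ has $E_t(h)\le m$;
\item[(b)] a function $Q_t$ satisfies $\beta+E_t(g)\le Q_t(g)\le\kappa(\beta+E_t(g))$ for all $g\in\Gc$;
\item[(c)] $g_t$ minimizes $(8\kappa)^{-\rk(g)}Q_t(g)$ over $\Gc$.
\end{enumerate}
Then $\sum_{t\in I}\ell_t(g_t)\le M(8\kappa)^D(\beta+m)$.
\end{lemma}
\begin{proof}
Put $a_t=\beta+E_t(g_t)\ge1$. A round $t\in I$ has type $(r,b)$ if $\rk(g_t)=r$ and $2^b\le a_t<2^{b+1}$, where $b\ge0$ is an integer. Comparing $g_t$ with the hypothesis in (a), whose rank is nonnegative, gives
\begin{equation}\label{eq:b}
2^b\le a_t\le Q_t(g_t)\le\kappa(8\kappa)^r(\beta+m).
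\end{equation}

We claim that the rounds of type $(r,b)$ use at most $M$ distinct predictors. Suppose otherwise, and take $B$ and $f$ from Proposition~\ref{prop:maj}. For each $g\in B$, fix a round $t(g)$ of this type in which $g$ is used. Among these rounds, choose $t^*$ so that at least half of them are at most $t^*$ and at least half are at least $t^*$.

Let $s\in W_{t^*}$. If $s<\min I$, then $s\in W_t$ for every $t\in I$ with $t\le t^*$. If $s\ge\min I$, then $s\in W_t$ for every $t\in I$ with $t\ge t^*$, because $I$ is short. In both cases $s\in W_{t(g)}$ for at least half of the $g\in B$. More than three quarters of $B$ agree with $f$ at $x_s$, so at least a quarter have both properties. Therefore
\[
\ell_s(f)\le\frac4{|B|}\sum_{g\in B}\one\{s\in W_{t(g)}\}\,\ell_s(g).
\]
Summing over $s\in W_{t^*}$ and adding $\beta$, we get
\[
\beta+E_{t^*}(f)\le\frac4{|B|}\sum_{g\in B}a_{t(g)}<8\cdot2^b\le8a_{t^*}.
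\]
By (b), $Q_{t^*}(f)<8\kappa\,Q_{t^*}(g_{t^*})$. Since $\rk(f)\ge r+1$, this contradicts (c) and proves the claim.

Next, fix a type $(r,b)$ and a predictor $g$ used in it. Let $t'$ be the last round of this type that uses $g$. All earlier rounds of $I$ lie in $W_{t'}$. So the rounds of this type that use $g$ have total loss at most $E_{t'}(g)+1\le a_{t'}<2^{b+1}$.

For fixed $r$, the sum of $2^{b+1}$ over the values of $b$ allowed by \eqref{eq:b} is at most $4\kappa(8\kappa)^r(\beta+m)$. Hence
\[
\sum_{t\in I}\ell_t(g_t)\le4\kappa M(\beta+m)\sum_{r=0}^{D-1}(8\kappa)^r\le M(8\kappa)^D(\beta+m).\qedhere
\]
\end{proof}

For Theorem~\ref{thm:upper}, take $y_s^*=y_s$, $\tau_s=\beta=\kappa=1$ and $Q_t=1+L_t$. The constant is $M8^D\le2^{7D}=2^{280d}$. \qed

The proof uses only two facts about the windows: deleted examples do not return, and examples from round $\min I$ onward stay through round $\max I$. It therefore applies to every deletion schedule that keeps each example for at least $w$ rounds.

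\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The next lemma isolates the symmetry behind both exponential lower bounds. The map $U$ advances the stream while fixing the target. The map $R$ reverses the window and negates the next signed example.

\begin{lemma}[Reversal lemma]\label{lem:rev}
Let $\Gamma$ be a compact group of orthogonal maps of a Euclidean space, and let $1\le k\le w+1$. Suppose that vectors $u,z_0,z_1,\dots,z_k$ and maps $U,R\in\Gamma$ satisfy:
\begin{enumerate}
\item[(a)] $\ip{u}{z_0}=\ip{u}{z_1}=1$, and every element of $\Gamma$ fixes $z_0$;
\item[(b)] $Uu=u$, and $Uz_j=z_{j+1}$ for $1\le j<k$;
\item[(c)] $Rz_k=-z_k$, and $Rz_j=z_{k-j}$ for $1\le j<k$.
\end{enumerate}
Then every retraining rule, even one that knows the round number, has mistake rate at least $k/(2(w+1))$ on some stream with the following properties. Its points lie in $\{z_0\}\cup\{\pm Oz_1:O\in\Gamma\}$, and there is an $O\in\Gamma$ with $y_t\ip{Ou}{x_t}=1$ for all $t$.
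\end{lemma}
\begin{proof}
Extend the vectors by $z_j=U^{j-1}z_1$ for all $j\ge1$. Then $\ip{u}{z_j}=1$ for all $j$. Draw $O$ from the Haar measure of $\Gamma$, and draw independent fair signs $\epsilon_1,\epsilon_2,\dots$. Let $t_j=\lceil j(w+1)/k\rceil$ for $j\ge0$. These times are strictly increasing, and $t_{j+k}=t_j+w+1$.

In round $t_j$, for $j\ge1$, present the example $(\epsilon_jOz_j,\epsilon_j)$. In all other rounds present $(z_0,+1)$. Every example satisfies $y\ip{Ou}{x}=1$.

Fix $j\ge k$, and put $O'=OU^{j-k}$ and $\epsilon_i'=\epsilon_{j-k+i}$. In round $t_j$, the window consists of $w-k+1$ copies of $(z_0,+1)$ and the examples
\[
(\epsilon_i'O'z_i,\epsilon_i'),\qquad1\le i<k.
\]
The current point is $\epsilon_k'O'z_k$, and its label is $\epsilon_k'$. Since $O'$ is Haar distributed and independent of the signs, the substitution
\[
(O';\ \epsilon_1',\dots,\epsilon_{k-1}';\ \epsilon_k')\ \longmapsto\ (O'R;\ \epsilon_{k-1}',\dots,\epsilon_1';\ -\epsilon_k')
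\]
preserves their joint law. By (c), it preserves the multiset $S_{t_j}$ and the current point, and it flips the current label. So the rule errs in round $t_j$ with probability exactly $1/2$. These rounds have density $k/(w+1)$.
\end{proof}

To prove the theorem, let $k=\min\{\lfloor n/2\rfloor,w+1\}$. It suffices to treat $\Uc_{2k}$, since the remaining coordinates of every point can be set to $+1$. Index the coordinates by $0,\dots,2k-1$, and let $\Gamma$ be the group of coordinate permutations.

Let $u$ be the basis vector of coordinate $0$, and let $z_0$ be the all-ones vector. For $1\le j\le k$, let $z_j$ equal $-1$ on $\{j,\dots,j+k-1\}$ and $+1$ elsewhere. Let $U$ fix coordinate $0$ and shift the coordinates $1,\dots,2k-1$ cyclically upward. Then (a) and (b) hold.

Let $R$ exchange coordinates $i$ and $2k-1-i$ for every $i$. The vector $Rz_j$ is negative exactly on $\{k-j,\dots,2k-1-j\}$. It therefore equals $z_{k-j}$ for $j<k$ and $-z_k$ for $j=k$, which is (c).

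The stream given by the lemma has its points in $\{\pm1\}^{2k}$. Since $Ou$ is a basis vector, the stream is realizable by $\Uc_{2k}$. \qed

\section{Noisy Labels and Drift}\label{app:noise}
We prove Theorem~\ref{thm:noise}. The prediction $g_t(x_t)$ is determined before $y_t$ is drawn, so the expected regret equals $\Eb\sum_t\ell_t(g_t)$. It suffices to bound the contribution of each deterministic short set $I$ by $2^{440d}\beta$.

Fix $t\in I$ and an expert that is run on the points of $W_t$ in their order of arrival. Let $\hat y_s$ be its prediction, and put
\[
v_s=\one\{\hat y_s\ne y_s^*\},\qquad Z_s=\one\{\hat y_s\ne y_s\}-\one\{y_s^*\ne y_s\}.
\]
Condition on everything that precedes the draw of $y_s$. Then $v_s$ is fixed, $|Z_s|\le v_s$, and $Z_s$ has mean $\tau_sv_s$. By Hoeffding's lemma, for fixed $\lambda>0$ and either sign,
\[
\Eb\exp\Bigl(\pm\lambda\sum_{s\in W_t}(Z_s-\tau_sv_s)-\frac{\lambda^2}2\sum_{s\in W_t}v_s\Bigr)\le1.
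\]
By Markov's inequality, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:conc}
\Bigl|\sum_{s\in W_t}(Z_s-\tau_sv_s)\Bigr|\le\frac\lambda2\sum_{s\in W_t}v_s+\frac\iota\lambda.
\end{equation}
Take $\lambda=\sqrt{\iota/w}$ for the first choice of $\beta$, and $\lambda=\tau$ for the second. In both cases the right-hand side is at most $\frac12\sum_s\tau_sv_s+\beta$.

By Proposition~\ref{prop:depth} and Lemma~\ref{lem:experts}, at most $D(w+1)^D$ experts reproduce all of $\Gc$ on a window. So \eqref{eq:conc} holds for all these experts and all $t\in I$, except with probability
\[
2D(w+1)^{D+1}e^{-\iota}=2D(w+1)^{1-D}\le\frac1{w+1}.
\]
The exceptional event contributes at most $1$ to the expectation. Off this event, writing $L_t^*=\sum_{s\in W_t}\one\{y_s^*\ne y_s\}$, we have
\[
\tfrac12E_t(g)-\beta\le L_t(g)-L_t^*\le\tfrac32E_t(g)+\beta\qquad(g\in\Gc,\ t\in I).
\]
Some $h\in\Hc$ has $E_t(h)\le\Delta\le\beta$, so $-\beta\le\min_{\Gc}L_t-L_t^*\le\frac52\beta$. It follows that $Q_t(g)=2(L_t(g)-\min_{\Gc}L_t+4\beta)$ satisfies
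\[
\beta+E_t(g)\le Q_t(g)\le12\beta+3E_t(g).
\]
Lemma~\ref{lem:count} now applies with $\kappa=12$ and $m=\beta$. The contribution of $I$ is at most $2\beta M96^D+1\le2^{11D}\beta=2^{440d}\beta$. \qed

\section{Margins and Partial Classes}\label{app:ext}
\subsection{Proof of Theorem~\ref{thm:margin}(i)}
We apply Lemma~\ref{lem:rev} with $k=\min\{\lfloor e^{1/\gamma-3}\rfloor,w+1\}$. The weights below are those that give thresholds on $k$ points a margin of order $1/\log k$ \citep[cf.][]{FSSS03}.

For $0\le m<k$, let $\omega_m=\exp(\mathrm i\pi(2m+1)/k)$, so that $\omega_m^k=-1$. Put $c_m=\frac1k\sum_{j=1}^k\omega_m^{-j}$. Since $\sum_m\omega_m^l=0$ for $0<|l|<k$,
\begin{equation}\label{eq:fourier}
\sum_mc_m\omega_m^j=1\qquad(1\le j\le k).
\end{equation}
Summing the geometric series gives
\[
0<|c_m|=\frac1{k\sin\frac{\pi(2m+1)}{2k}}\le\frac1{\min\{2m+1,\,2k-2m-1\}}.
\]
The denominators on the right are odd numbers up to $k$, and each occurs at most twice. Hence $C:=\sum_m|c_m|\le2+\ln k$.

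We work in $\mathbb C^k\oplus\Rb$ with its real inner product, viewed as a subspace of $\ell_2$. With $a_m=|c_m|/C$, define
\[
z_0=0\oplus1,\qquad z_j=(\sqrt{a_m}\,\omega_m^j)_m\oplus0\quad(1\le j\le k),\qquad u=(\overline{c_m}/\sqrt{a_m})_m\oplus1.
\]
The $z_j$ are unit vectors. By \eqref{eq:fourier}, $\ip{u}{z_j}=1$ for $0\le j\le k$. Also $\|u\|=\sqrt{C^2+1}\le3+\ln k\le1/\gamma$.

For $j,l\ge1$ we have $\ip{z_j}{z_l}=\phi(j-l)$, where $\phi(j)=\sum_ma_m\operatorname{Re}\omega_m^j$. The function $\phi$ is even and satisfies $\phi(k-j)=-\phi(j)$. Consequently, in each of the following two rows, the two lists have the same Gram matrix:
\begin{align*}
(z_0,u,z_1,\dots,z_{k-1})\quad&\text{and}\quad(z_0,u,z_2,\dots,z_k),\\
(z_0,z_1,\dots,z_{k-1},z_k)\quad&\text{and}\quad(z_0,z_{k-1},\dots,z_1,-z_k).
\end{align*}
Lists with equal Gram matrices are related by an orthogonal map. This gives $U$ and $R$ in the group $\Gamma$ of orthogonal maps that fix $z_0$. The stream from Lemma~\ref{lem:rev} is $\gamma$-separable. \qed

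\subsection{Proof of Theorem~\ref{thm:margin}(ii)}
Write $z_s=y_sx_s$. The support vector machine returns the vector $v$ of least norm with $\ip{v}{z_s}\ge1$ for all $s$ in the window. Let $t_1<\dots<t_n$ be its mistakes in a short set $I$, and let $v_j$ be the vector used in round $t_j$. For $j<l$ we have $\ip{v_j}{z_{t_j}}\le0$ and $\ip{v_l}{z_{t_j}}\ge1$. So $\delta_{jl}:=\|v_l-v_j\|\ge1$.

By the optimality conditions, $v_j=\sum_{s\in W_{t_j}}\alpha_{js}z_s$ with $\alpha_{js}\ge0$, and $\ip{v_j}{z_s}=1$ whenever $\alpha_{js}>0$. In particular $\sum_s\alpha_{js}=\|v_j\|^2\le\gamma^{-2}$. Split this representation as $v_j=v_j^-+v_j^+$, where $v_j^-$ collects the terms with $s<\min I$.

Let $j<l$. The examples in $v_j^+$ are still in $W_{t_l}$, and those in $v_l^-$ were already in $W_{t_j}$. Therefore
\[
\ip{v_l-v_j}{v_j^+}\ge0,\qquad\ip{v_j-v_l}{v_l^-}\ge0.
\]
Put $q_j=v_j^+-v_j^-$, so that $\|q_j\|\le\gamma^{-2}$. Since $q_j+q_l=2v_j^+-2v_l^-+(v_l-v_j)$, we obtain
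\begin{equation}\label{eq:tri}
\ip{v_l-v_j}{q_j+q_l}\ge\delta_{jl}^2\qquad(j<l).
\end{equation}

Let $\xi$ be a standard Gaussian vector in the span of all the $v_j$ and $q_j$. For $\sigma>0$, define $\psi_j=\exp(\mathrm i\ip{\xi}{v_j}/\sigma)$ and $\chi_j=\mathrm i\ip{\xi}{q_j}\psi_j/\sigma$. Differentiating the Gaussian characteristic function gives
\[
\Eb[\chi_j\overline{\psi_l}]=\sigma^{-2}\ip{q_j}{v_l-v_j}\exp\bigl(-\|v_l-v_j\|^2/(2\sigma^2)\bigr).
\]
Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(l-j)$ has operator norm at most $\pi$ \citep[see][]{MV74}. Apply it to $\sum_{j\ne l}\chi_j\overline{\psi_l}/(l-j)$ and take expectations. Using \eqref{eq:tri}, $|\psi_j|=1$ and $\Eb|\chi_j|^2\le\sigma^{-2}\gamma^{-4}$, we get
\[
\sum_{j<l}\frac1{l-j}\cdot\frac{\delta_{jl}^2}{\sigma^2}\exp\Bigl(-\frac{\delta_{jl}^2}{2\sigma^2}\Bigr)\le\frac{\pi n}{\sigma\gamma^2}.
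\]
Integrate against $\mathrm d\sigma/\sigma$ over $[1/2,\infty)$. The factor multiplying $1/(l-j)$ integrates to $1-\exp(-2\delta_{jl}^2)\ge1-e^{-2}$, and the right-hand side integrates to $2\pi n/\gamma^2$. Since $\sum_{j<l}1/(l-j)\ge n(\ln n-1)$, we conclude that $\ln n\le1+8/\gamma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:partial}}
\noindent{\bf Upper bound.} Fix a deterministic online learner with mistake bound $d$, and let $f_\sigma$ be its predictor after a sequence $\sigma$. The rule starts with $\sigma$ empty. While $f_\sigma$ misclassifies an example of the window, the rule appends a uniformly random such example to $\sigma$. It then returns $f_\sigma$. On a realizable window this takes at most $d$ steps.

Fix a realizable stream and a short set $I$. We couple the runs in different rounds by random priorities, as in \citet{BDM02}. Draw independent uniform $\pi_{j,s}\in[0,1]$, and let step $j$ of every run choose the misclassified index $s$ with the least $\pi_{j,s}$. This does not change the law of any single run, so it does not change the expected number of mistakes.

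Let $\Sigma_j$ be the set of index sequences reached after $j$ steps in some round of $I$. It depends only on the priorities of steps $1,\dots,j$. Fix $\sigma\in\Sigma_j$, and form two lists of the indices that $f_\sigma$ misclassifies. The first runs backward through the at most $w$ rounds before $\min I$. The second runs forward through the $w$ rounds starting at $\min I$.

For $t\in I$, the misclassified indices in $W_t$ form a prefix of the first list together with a prefix of the second. So any index appended to $\sigma$ is a record minimum of $\pi_{j+1,\cdot}$ in one of the lists. The expected number of records is at most $2\sum_{i\le w}1/i\le2\ln(ew)$. By induction, $\Eb|\Sigma_j|\le(2\ln(ew))^j$.

If the returned predictor $f_\sigma$ errs in round $t\in I$, then $|\sigma|<d$ by the mistake bound. Moreover, $\sigma$ is not returned later in $I$, because example $t$ stays in the window. The expected number of mistakes on $I$ is thus at most $\sum_{j<d}\Eb|\Sigma_j|\le2(2\ln(ew))^{d-1}$.

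\medskip
\noindent{\bf The class for the lower bound.} For each $k\ge2$, take a finite connected $k$-regular bipartite graph of girth greater than $4k+4$. Such a graph is obtained from the graphs of \citet{ES63} by taking a component of the bipartite double cover. By K\H{o}nig's theorem, its edges can be properly colored with $1,\dots,k$. Let $s(v)\in\{\pm1\}$ be the side of a vertex $v$, and let $e_j(v)$ be its edge of color $j$. The domain consists of the edges of all these disjoint graphs and one further point $\bot$.

Call a path \emph{rising} if its colors strictly increase. For a vertex $v$, the \emph{tests} of $v$ are the examples $(e_j(v),s(v))$ for $1\le j\le k$. Let $J_i(v)$ consist of the examples $(e_j(u),s(u))$ for which $u$ is the end of a rising path from $v$ with first color $i$ and last color greater than $j$. By the girth condition, all these examples and the tests use distinct edges. Each edge is labeled by the side of its endpoint nearer to $v$.

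Let $h_v$ be the partial function given by these examples and by $h_v(\bot)=+1$. The class consists of all the $h_v$.

\medskip
\noindent{\bf Its dimension.} We describe an online learner with at most two mistakes. It always predicts $+1$ on $\bot$. The first edge example $(e,y)$ identifies the graph and the endpoint $u$ of $e$ with $s(u)=y$. There is a rising path, possibly of length zero, from the target vertex $v$ to $u$. From then on, the learner labels each edge by the side of its endpoint nearer to $u$.

All edges on which $h_v$ is defined lie in the ball of radius $2k+1$ around $u$, which is a tree. A mistake on an edge $e'$ therefore means that $e'$ lies on the path from $v$ to $u$. So the path from $v$ that ends with $e'$ is rising. For an edge in some $J_i(v)$, the last color of that path drops. Hence $e'$ is a test of $v$, and its label identifies $v$. The Littlestone dimension is thus at most two.

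\medskip
\noindent{\bf Its mistake rate.} For $w\ge10$, let $k$ be the largest integer with $k(2^k+1)\le w$, so that $k=\Theta(\log w)$. Draw a uniform vertex $v$ of the $k$-regular graph, and repeat the following period of $2w+1$ rounds. First present
\[
\bot,\ J_1(v),\ \bot,\ J_2(v),\ \dots,\ \bot,\ J_k(v).
\]
There are at most $2^k$ rising paths from $v$, so this takes at most $k(2^k+1)\le w$ rounds. Let $p_i$ be the position of the $i$th $\bot$ in this list. Present the test of color $i$ at position $p_i+w+1$, and present $\bot$ at all remaining positions.

Apart from copies of $(\bot,+1)$, the window at test $i$ consists of $J_i(v)$ and
\[
A_i(v):=\{(e_j(v),s(v)):j<i\}\cup\bigcup_{l>i}J_l(v).
\]
Let $v'$ be the other endpoint of $e_i(v)$. Removing the first edge from the paths that define $J_i(v)$ shows that $J_i(v)=A_i(v')$. The window is therefore $A_i(v)\cup A_i(v')$, padded to size $w$ with copies of $(\bot,+1)$.

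So the targets $v$ and $v'$ produce the same window and the same test point, with opposite labels. Each test is thus misclassified with probability $1/2$, and $\rho_w\ge k/(4w+2)$. By the upper bound, the dimension is exactly two and $\rho_w=\Theta(\log w/w)$. \qed

\end{document}
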